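# A polynomial module method to determine point clouds from logarithmically many projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud of $n$ points in $\mathbb R^d$ can be given a permutation-invariant representation by projecting it onto $D$ directions and sorting each projection. The number of directions needed to make this representation injective has been open. For general $d$, the best known bounds are of order $dn$ from above and $d\log n$ from below. We prove that $(d+1)\log_2(2n)$ generic directions suffice for all clouds simultaneously. Since $(d-1)\lfloor\log_2(2n)\rfloor$ directions never suffice, this determines the order for all $n$ and $d\ge2$, and the leading constant as both grow. In the plane, it improves the 2008 bound of Matoušek, Přívětivý and Škovroň from $2^{\Omega(D/\log D)}$ points to $2^{\Omega(D)}$. The proof compares degrees in a module of polynomial vectors. The same method gives bounds of optimal order for discrete measures under $k$-dimensional projections, Gaussian mixtures, and interpolation by depth-2 networks with frozen directions.

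## 1 Introduction

Many learning problems take unordered collections of vectors as input, such as point clouds or the neighborhoods of a graph. A model for such data usually begins with a permutation-invariant pooling layer (Zaheer et al., 2017). If this layer identifies two different inputs, no later layer can separate them. It is therefore a basic question how large the layer must be in order to lose nothing.

### 1.1 Sorting Embedding

We study the layer proposed by Balan, Haghani and Singh (2025).

**Definition 1.1.** For directions $a_1,\dots,a_D\in\mathbb R^d$, the *sorting embedding* is
$$\beta(X):=\big(\operatorname{sort}(Xa_1),\dots,\operatorname{sort}(Xa_D)\big)\in\mathbb R^{n\times D},\qquad X\in\mathbb R^{n\times d}.$$
It is *injective* if $\beta(X)=\beta(Y)$ implies that $X$ and $Y$ have the same rows up to order. Let $D^*(n,d)$ be the least $D$ for which some choice of directions is injective.

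Their Theorem 1.2 shows that every injective sorting embedding is bi-Lipschitz for the matching distance $\min_{\pi\in S_n}\|X-\pi Y\|_F$. For unit directions, $\|\beta(X)-\beta(Y)\|_F/\sqrt{nD}$ is the sliced Wasserstein distance of Rabin et al. (2011), computed with $D$ slices.

### 1.2 Number of Projections

The best bounds known for general $d\ge2$ are due to Dym, Wellershoff, Tsoukanis, Levy and Balan (2025):
$$(d-1)\lfloor\log_2(2n)\rfloor+1\ \le\ D^*(n,d)\ \le\ (d-1)n+1 .$$
For $d=2$, Matoušek, Přívětivý and Škovroň (2008) proved that $D$ generic directions determine all sets of $2^{cD/\log D}$ points. Thus $O(\log n\log\log n)$ directions suffice in the plane. Dym et al. identify the optimal $D$ as an open question, and note that even an analogue of the planar bound is unknown for $d>2$.

The difficulty lies in the order of quantifiers. One random direction separates any two *fixed* clouds. An injective layer must also separate clouds that are chosen after the directions.

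### 1.3 Scope and Contribution

We close the gap.

**Theorem 1.2.** Let $d\ge2$, $n\ge1$ and $D\ge(d+1)\log_2(2n)$. Then the sorting embedding is injective for almost every $(a_1,\dots,a_D)$. In particular,
$$(d-1)\lfloor\log_2(2n)\rfloor+1\ \le\ D^*(n,d)\ \le\ \lceil(d+1)\log_2(2n)\rceil .$$

The theorem follows from one inequality about finite sets, proved in §2. We apply it to four cases:

1. Sorting embeddings in §3,
2. Discrete measures under $k$-dimensional projections in §4,
3. Gaussian mixtures in §5, and
4. Depth-2 networks with frozen directions in §6.

The upper bounds are our contribution. The matching lower bounds come from a known cube construction, which we include for completeness.

### 1.4 Notation

"Almost every" refers to Lebesgue measure. We write $A_\#\mu$ for the image of a measure $\mu$ under a map $A$, and put $\deg0=-\infty$. For an integer $q\ge1$, put
$$\phi_q(z):=\int_0^z\frac{s^q}{1+s^q}\,ds,\qquad c_q:=\phi_q(1).$$
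The constants $c_q$ decrease in $q$, with $c_1=1-\ln2$ and $c_2=1-\pi/4$. For $0<s<1$, the inequality $(1-s)(1-s^{q+1})>0$ rearranges to $s^q/(1+s^q)>s^{q+1}/(1+s^{q+2})$. Integrating gives
$$c_q>\frac{\ln 2}{q+2}.\tag{1}$$

## 2 Method

### 2.1 Isolation Inequality

Let $A_1,\dots,A_D$ be linear maps on a real vector space $E$. We call them *views*.

**Definition 2.1.** Let $W\subset E$ be finite. A point $x\in W$ is *hidden* in view $i$ if $A_ix=A_iy$ for some $y\in W\setminus\{x\}$. Let $\delta_W(x)$ be the number of views in which $x$ is hidden.

We consider two settings, each with an associated integer $q$.

- **(a)** $E=\mathbb R^d$ and $A_i\in\mathbb R^{k\times d}$, where $1\le k<d$. Put $q=\lceil d/k\rceil-1$.
- **(b)** $E$ is a space of real-analytic functions on $\mathbb R^p$ of finite dimension $L\ge2$, and $A_if=f(\theta_i)$. Put $q=L-1$.

**Theorem 2.2 (Isolation Inequality).** For almost every $(A_1,\dots,A_D)$ in (a), and almost every $(\theta_1,\dots,\theta_D)$ in (b), every finite nonempty $W\subset E$ satisfies
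$$\sum_{x\in W}e^{-c_q\delta_W(x)}\ \ge\ 1.\tag{2}$$

We mostly use it in the following form.

**Corollary 2.3.** Suppose the views satisfy (2) for all finite nonempty $W$, and let $N\ge2$.

1. Every nonempty $W$ with $|W|\le N$ has a point with $\delta_W(x)\le c_q^{-1}\ln N<(q+2)\log_2N$.
2. Suppose $D>c_q^{-1}\ln N$, which holds when $D\ge(q+2)\log_2N$. If a signed measure $\eta$ is supported on at most $N$ points and $(A_i)_\#\eta=0$ for all $i$, then $\eta=0$.

*Proof.* Some term of (2) is at least $1/N$, which together with (1) gives the first claim. If $\eta\ne0$, the first claim gives a point $x$ of its support that is not hidden in some view $i$. Then $(A_i)_\#\eta$ has mass $\eta(\{x\})\neq0$ at $A_ix$. ∎

The converse is the cube construction (see Matoušek et al., 2008; Dym et al., 2025).

**Lemma 2.4 (Cube).** In either setting, let $\ell\ge1$ be an integer with $D\le q\ell$. For *any* views, there are disjoint sets of $2^{\ell-1}$ points each whose images agree as multisets in every view.

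*Proof.* Split the views into $\ell$ groups of size at most $q$. By counting dimensions, the views in group $j$ have a common kernel vector $v_j\ne0$. Scale these vectors so that their $2^\ell$ subset sums are distinct. Take the sums over even subsets and the sums over odd subsets. Toggling $j$ is a bijection between the two sets, and it preserves every view in group $j$. ∎

### 2.2 Basic Steps to Prove the Inequality

The proof has three steps: (**Step 1**) replace the points by univariate polynomials, (**Step 2**) bound the number of hidden points by the degree of a determinant, and (**Step 3**) integrate the resulting differential inequality.

Fix real numbers $t_1,\dots,t_D$ that are algebraically independent over $\mathbb Q$. Steps 2 and 3 prove the following special case.

**Proposition 2.5.** Inequality (2) holds when $E$ is the space of real polynomials of degree at most $q$ and $A_ix=x(t_i)$.

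#### Step 1. Reduce to polynomials

A *pattern* is a set $\{1,\dots,N\}$, $N\ge2$, with equivalence relations $\sim_1,\dots,\sim_D$. Views $B_1,\dots,B_D$ *realize* the pattern if there are vectors $p_1,\dots,p_N$, not all equal, such that $B_ip_x=B_ip_y$ whenever $x\sim_iy$. Some of the vectors may coincide.

**Lemma 2.6.** For almost every choice of views in (a) or (b), every pattern that they realize is also realized by the views of Proposition 2.5.

*Proof.* Fix a pattern and normalize $p_1=0$. The constraints form a homogeneous linear system whose matrix $R(B)$ is linear in the views. So the pattern is realized exactly when the polynomial $Q(B):=\det(R(B)^\top R(B))$ vanishes.

In both settings, $Q$ is an analytic function of the parameters, so it vanishes either identically or on a null set. There are countably many patterns. After discarding a null set, every realized pattern is therefore realized for *all* parameter values. Fix such a pattern.

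In (a), associate to $v\in\mathbb R^d$ the polynomials
$$v^{(s)}(t)=\sum_{j=0}^qv_{jk+s}\,t^j,\qquad s=1,\dots,k,$$
where coordinates beyond $d$ are zero. The pattern is realized by the views $B_iv=(v^{(s)}(t_i))_{s=1}^k$, say with vectors $p_x$. For some $s$, the polynomials $p_x^{(s)}$ are not all equal, and they give the required realization.

In (b), write a basis of $E$ as a row vector $g=(g_1,\dots,g_L)$. Choose $L$ points at which the values of $g$ are linearly independent, and a polynomial curve $\gamma$ through them. The components of $h=g\circ\gamma$ are linearly independent analytic functions, so their Wronskian is nonzero somewhere. Shift the parameter so that it is nonzero at $0$. Then some invertible matrix $T$ satisfies $h(s)T=(s^j+O(s^L))_{j=0}^{L-1}$. Hence
$$h(\varepsilon t_i)\,T\operatorname{diag}(1,\varepsilon^{-1},\dots,\varepsilon^{-q})\ \longrightarrow\ (1,t_i,\dots,t_i^q)\qquad(\varepsilon\to0).$$
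The views on the left realize the pattern, because a common invertible change of coordinates preserves realizability. By continuity of $Q$, so do the views on the right. ∎

*Proof of Theorem 2.2 from Proposition 2.5.* Take views as in Lemma 2.6 and use induction on $|W|$. The case $|W|=1$ is trivial.

For $|W|\ge2$, the relations $A_ix=A_iy$ define a realized pattern on $W$. Let $(p_x)_{x\in W}$ be a polynomial realization of it. Let $U$ be the set of distinct polynomials among the $p_x$, and put $W_u=\{x\in W:p_x=u\}$. Each $W_u$ is a proper subset of $W$.

Suppose $x\in W_u$ is hidden by $y$ in view $i$. Either $y\in W_u$, or $u$ is hidden by $p_y$ at $t_i$. Thus $\delta_W(x)\le\delta_U(u)+\delta_{W_u}(x)$, and
$$\sum_{x\in W}e^{-c_q\delta_W(x)}\ \ge\ \sum_{u\in U}e^{-c_q\delta_U(u)}\sum_{x\in W_u}e^{-c_q\delta_{W_u}(x)}\ \ge\ 1\tag{3}$$
by the induction hypothesis and Proposition 2.5. ∎

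#### Step 2. Compare degrees

Let $V$ be a finite nonempty set of polynomials of degree at most $q$, and write $\delta=\delta_V$. Write $x\sim_iy$ when $x(t_i)=y(t_i)$, and let $V_i$ be the set of elements hidden at $t_i$. For a vector of polynomials $f=(f_x)_{x\in V}\in\mathbb R[t]^V$, put
$$\Delta_if:=\big(f_x(t_i)-f_y(t_i)\big)_{x\sim_iy},\qquad M:=\bigcap_{j}\ker\Delta_j,\qquad M_i:=\bigcap_{j\ne i}\ker\Delta_j .$$
Both $M$ and $M_i$ are $\mathbb R[t]$-modules closed under entrywise products, and $(t-t_i)M_i\subset M\subset M_i$.

Fix $z\in(0,1)$, positive numbers $(w_x)_{x\in V}$, and a total order on $V$. Let $e_x$ denote the coordinate vectors, and give the monomial $t^je_x$ the *weight* $w_xz^j$. For $\tau>0$, let $P(\tau)$ be the real span of the finitely many monomials of weight at least $\tau$. Entrywise multiplication by polynomials of degree at most $s$ maps $P(\tau)$ into $P(z^s\tau)$.

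Call one monomial *higher* than another if it has smaller weight, or equal weight and a larger index $x$. This total order is preserved by multiplication by $t$. The *leading monomial* of $f\neq0$ is its highest monomial. So $f\in P(\tau)$ exactly when its leading monomial has weight at least $\tau$.

For $x\in V$, let $m_x$ be the least $j$ such that $t^je_x$ is the leading monomial of an element of $M$. Choose such an element $b_x=(b_{xy})_{y\in V}$. Since $\prod_i(t-t_i)\,e_x\in M$, we have $m_x\le D$. Put
$$u_x:=w_xz^{m_x},\qquad I(\tau):=\{x\in V:u_x\ge\tau\}.$$
Finally, define a finite set that depends on neither $z$ nor $w$:
$$\mathcal B:=\big\{m'\in\{0,\dots,D\}^V:\ \text{no nonzero }f\in M\text{ has }\deg f_x<m'_x\text{ for all }x\big\}.$$

The next lemma collects standard facts about reduced bases of polynomial modules (see Beckermann, Labahn and Villard, 2006).

**Lemma 2.7.**

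1. Every $f\in M\cap P(\tau)$ is an $\mathbb R[t]$-linear combination of the $b_x$ with $x\in I(\tau)$.
2. For each $J\subset V$, the polynomial $\det(b_{xy})_{x,y\in J}$ is nonzero and has degree $\sum_{x\in J}m_x$.
3. The vector $m$ belongs to $\mathcal B$ and minimizes $\sum_xw_xz^{m'_x}$ over $m'\in\mathcal B$.

*Proof.* (1) Let $t^je_x$ be the leading monomial of $f$. Then $j\ge m_x$ and $u_x\ge w_xz^j\ge\tau$. Subtracting a multiple of $t^{j-m_x}b_x\in M\cap P(\tau)$ lowers the leading monomial. The process stops because $P(\tau)$ contains finitely many monomials.

(2) If $b_{xy}\ne0$, then $w_yz^{\deg b_{xy}}\ge w_xz^{m_x}$, with equality only if $y\le x$. Consider a nonzero term of the determinant, indexed by a permutation $\pi$ of $J$. Multiplying these inequalities and cancelling the $w$'s gives
$$\sum_{x\in J}\deg b_{x,\pi(x)}\le\sum_{x\in J}m_x.$$
Equality requires $\pi(x)\le x$ for all $x$, so it holds for the identity alone.

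(3) The definition of $m_x$ gives $m\in\mathcal B$. For $m'\in\mathcal B$, put
$$\Lambda_{m'}(\tau)=\{(x,j):j\ge m'_x,\ w_xz^j\ge\tau\}.$$
The elements $t^{j-m_x}b_x$ with $(x,j)\in\Lambda_m(\tau)$ lie in $M\cap P(\tau)$ and have distinct leading monomials. On the other hand, since $m'\in\mathcal B$, an element of $M\cap P(\tau)$ is determined by its coefficients indexed by $\Lambda_{m'}(\tau)$. Hence
$$|\Lambda_m(\tau)|\le\dim\big(M\cap P(\tau)\big)\le|\Lambda_{m'}(\tau)|.$$
Now integrate, using $\int_0^\infty|\Lambda_{m'}(\tau)|\,d\tau=(1-z)^{-1}\sum_xw_xz^{m'_x}$. ∎

We measure the constraint that view $i$ adds to the others by
$$r_i(\tau):=\dim\Delta_i\big(M_i\cap P(\tau)\big).$$
The next two lemmas bound it from below and from above. Algebraic independence is needed only for the first.

**Lemma 2.8.** For every $i$ and $\tau>0$,
$$|I(\tau)\cap V_i|\ \le\ r_i(\tau)+r_i(z^q\tau).$$

*Proof.* Let $K=\mathbb Q(t_j:j\ne i)$. No nonzero polynomial in $K[t]$ vanishes at $t_i$. The equations defining $M_i$ have coefficients in $K$. So the intersection of $M_i$ with the span of any finite set of monomials has a basis in $K[t]^V$. We use this fact twice.

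First, consider the elements of $M_i$ whose entries have degree at most $q$. One of them is the vector $(x(t))_{x\in V}$, which has distinct entries. So for each pair $x\ne y$, some basis element $f\in K[t]^V$ has $f_x\ne f_y$, and therefore $f_x(t_i)\ne f_y(t_i)$. A real vector space is not a finite union of proper subspaces. Hence there is $F\in M_i$, with entries of degree at most $q$, such that the numbers $F_x(t_i)$ are pairwise distinct.

Second, put $J=I(\tau)\cap V_i$ and $H=M_i\cap P(\tau)$. Write a basis of $H$ from $K[t]^V$ as the rows of a matrix, and keep the columns in $J$. The space $H$ contains $b_x$ for every $x\in J$, so by Lemma 2.7(2) this matrix has rank $|J|$ over $\mathbb R(t)$. One of its $|J|\times|J|$ minors is thus a nonzero element of $K[t]$, and it stays nonzero at $t_i$. Hence the evaluation map
$$H\to\mathbb R^J,\qquad f\mapsto(f_x(t_i))_{x\in J},$$
is onto.

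Now consider the linear map $f\mapsto(\Delta_if,\ \Delta_i(Ff))$ on $H$. Since $Ff\in M_i\cap P(z^q\tau)$, its rank is at most $r_i(\tau)+r_i(z^q\tau)$. Let $f$ lie in its kernel and let $x\in J$. Choose $y\ne x$ with $y\sim_ix$. Then
$$f_x(t_i)=f_y(t_i),\qquad F_x(t_i)f_x(t_i)=F_y(t_i)f_y(t_i),$$
which forces $f_x(t_i)=0$. The kernel is therefore contained in that of the evaluation map, and the rank is at least $|J|$. ∎

**Lemma 2.9.** For every $\tau>0$,
$$\sum_{i=1}^Dr_i(\tau)\ \le\sum_{x\in I(z\tau)}m_x .$$

*Proof.* Put $J=I(z\tau)$ and $B(t)=(b_{xy})_{x,y\in J}$. Fix $i$ and put $r=r_i(\tau)$. Choose $f^1,\dots,f^r\in M_i\cap P(\tau)$ with linearly independent images under $\Delta_i$. Since $(t-t_i)f^l\in M\cap P(z\tau)$, Lemma 2.7(1) gives
$$(t-t_i)f^l=\sum_{x\in J}g^l_x\,b_x,\qquad g^l\in\mathbb R[t]^J.$$
Setting $t=t_i$ shows that each $g^l(t_i)$ lies in the left kernel of $B(t_i)$.

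These $r$ vectors are linearly independent. Indeed, suppose $\sum_l\alpha_lg^l(t_i)=0$. Then $t-t_i$ divides $\sum_l\alpha_lg^l$. Cancelling this factor shows that $\sum_l\alpha_lf^l\in M$. Hence $\sum_l\alpha_l\Delta_if^l=0$, and so $\alpha=0$.

Thus $B(t_i)$ has corank at least $r$. After an invertible constant row operation, $r$ rows of $B(t)$ are divisible by $t-t_i$, so $(t-t_i)^r$ divides $\det B(t)$. The $t_i$ are distinct, and Lemma 2.7(2) completes the proof. ∎

Sum Lemma 2.8 over $i$, and apply Lemma 2.9 at $\tau$ and at $z^q\tau$:
$$\sum_{x\in I(\tau)}\delta(x)\ \le\sum_{x\in I(z\tau)}m_x+\sum_{x\in I(z^{q+1}\tau)}m_x .$$
Integrating over $\tau\in(0,\infty)$ gives $\sum_x\delta(x)u_x\le(z^{-1}+z^{-q-1})\sum_xm_xu_x$. Equivalently,
$$\sum_{x\in V}w_xz^{m_x}\Big(\frac{m_x}{z}-\delta(x)\,\phi_q'(z)\Big)\ \ge\ 0.\tag{4}$$

#### Step 3. Integrate

*Proof of Proposition 2.5.* For $z\in[0,1]$, with the convention $0^0=1$, put
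$$Z_{m'}(z):=\sum_{x\in V}e^{-\delta(x)\phi_q(z)}\,z^{m'_x},\qquad Z(z):=\min_{m'\in\mathcal B}Z_{m'}(z).$$
As a minimum of finitely many smooth functions, $Z$ is Lipschitz.

Let $z\in(0,1)$ be a point where $Z$ is differentiable. Apply Step 2 with $w_x=e^{-\delta(x)\phi_q(z)}$, and let $m$ be the resulting vector. We have $Z\le Z_m$ everywhere, with equality at $z$ by Lemma 2.7(3). So $Z'(z)=Z_m'(z)$, which is the left side of (4). It follows that $Z$ is nondecreasing.

The constant vector $(1,\dots,1)$ belongs to $M$, so every $m'\in\mathcal B$ has a zero entry. Therefore
$$1\ \le\ Z(0)\ \le\ Z(1)=\sum_{x\in V}e^{-c_q\delta(x)}.\qquad∎$$

## 3 Case I: Sorting Embeddings

*Proof of Theorem 1.2.* Use setting (a) with $k=1$ and $q=d-1$. Suppose $\beta(X)=\beta(Y)$. Let $\eta$ be the counting measure of the rows of $X$ minus that of the rows of $Y$. It is supported on at most $2n$ points, and its image in every view is zero. By Corollary 2.3, $\eta=0$.

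For the lower bound, apply Lemma 2.4 with $\ell=\lfloor\log_2(2n)\rfloor$, and add the same $n-2^{\ell-1}$ points to both sets. ∎

Thus $D^*(n,d)=(1+o(1))\,d\log_2n$ as $n,d\to\infty$, with no condition on their relative size. Independent Gaussian directions attain the upper bound almost surely. By the theorem of Balan et al. quoted in §1.1, the resulting embedding is bi-Lipschitz.

In low dimensions, the condition $D>c_{d-1}^{-1}\ln(2n)$ of Corollary 2.3 is sharper. For $1024$ points in $\mathbb R^3$, it shows that $36$ directions suffice. The previous upper bound was $2049$, and the lower bound is $23$. In the plane, it reads as follows.

**Corollary 3.1.** Almost every choice of $D$ directions in $\mathbb R^2$ distinguishes all multisets of fewer than $\frac12(e/2)^D$ points.

## 4 Case II: Discrete Measures and $k$-Dimensional Projections

Next, we allow arbitrary weights and projections of higher rank. We also allow the competing measure to be arbitrary.

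**Theorem 4.1.** Let $1\le k<d$ and $q=\lceil d/k\rceil-1$. For almost every $A_1,\dots,A_D\in\mathbb R^{k\times d}$, the following hold for every probability measure $\mu$ supported on at most $n$ points.

1. If $D\ge(q+2)\log_2(2n)$, the measures $(A_i)_\#\mu$ determine $\mu$ among probability measures supported on at most $n$ points.
2. If $D\ge\frac{s}{s-1}(q+2)\log_2(sn)$ for some integer $s\ge2$, they determine $\mu$ among all Borel probability measures.

If $D\le q\lfloor\log_2(2n)\rfloor$, then for any matrices, both conclusions fail for some $\mu$.

*Proof.* The first claim is Corollary 2.3, and the last is Lemma 2.4.

For the second, let $\nu$ have the same projections as $\mu$. Both measures are concentrated on
$$\Gamma=\{y\in\mathbb R^d:\ A_iy\in A_i(\operatorname{supp}\mu)\text{ for all }i\}.$$
Suppose $\Gamma$ contains a set $W$ of $sn$ points. Put $C(W)=\sum_i(|W|-|A_iW|)$, so that $C(W)\ge D(s-1)n$. Deleting a point $x$ lowers $C(W)$ by exactly $\delta_W(x)$. Repeatedly deleting the point supplied by Corollary 2.3(1) gives
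$$C(W)<sn\,(q+2)\log_2(sn)\le D(s-1)n,$$
a contradiction. So $|\Gamma|<sn$, and Corollary 2.3(2) applies to $\mu-\nu$. ∎

For $k=1$, the theorem says that the sliced Wasserstein distance with $\lceil(d+1)\log_2(2n)\rceil$ independent uniform slices is almost surely a metric on the probability measures supported on at most $n$ points.

## 5 Case III: Gaussian Mixtures

Fraiman, Moreno and Ransford (2024) showed that a fixed set of $O(nd^2)$ lines distinguishes all mixtures of $n$ Gaussians in $\mathbb R^d$. The correct dependence on $n$ is logarithmic.

**Theorem 5.1.** Let $d\ge2$ and $L=d(d+1)/2$. If $D\ge(L+1)\log_2(2n)$, then for almost every $a_1,\dots,a_D\in\mathbb R^d$, the projections onto these directions distinguish all mixtures of at most $n$ nondegenerate Gaussians. If $D\le(L-1)\lfloor\log_2(2n)\rfloor$, no directions do so.

*Proof.* Identify a component with its mean and covariance $(v,\Sigma)$. Projection onto $a_i$ acts on these parameters by the linear view
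$$(v,\Sigma)\mapsto(a_i\cdot v,\ a_i^\top\Sigma a_i).$$
For almost all directions, (2) holds with constant $c_{L-1}$ for sets of covariances, by setting (b) applied to quadratic forms. It holds with the same constant for sets of means, by setting (a) and $c_{L-1}\le c_{d-1}$.

Given a finite set $W$ of pairs, let $U$ be its set of covariances, and let $W_\Sigma$ be the set of means paired with $\Sigma$. Then $\delta_W(v,\Sigma)\le\delta_U(\Sigma)+\delta_{W_\Sigma}(v)$. The computation (3) now gives (2) for $W$.

A finite mixture of univariate Gaussians determines its mixing measure (Teicher, 1963). So if two mixtures have the same projections, the difference of their mixing measures vanishes in every view. By Corollary 2.3, it is zero.

Conversely, apply Lemma 2.4 to quadratic forms. Scale the cube down and translate it by the identity matrix, so that all its vertices are positive definite. This gives two uniform mixtures of at most $n$ centered Gaussians with the same $D$ projections. They are different, as Teicher's theorem shows along any direction on which all the vertices have distinct variances. ∎

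## 6 Case IV: Depth-2 Networks with Frozen Directions

Uniqueness from projections is dual to interpolation by ridge functions (Braess and Pinkus, 1993). We therefore obtain the number of first-layer directions that a network needs if they are fixed before the data are seen.

**Theorem 6.1.** Let $d,N\ge2$ and $D\ge(d+1)\log_2N$. For almost every $a_1,\dots,a_D\in\mathbb R^d$, any real labels on any $N$ distinct points are interpolated by a network
$$x\mapsto\sum_{j=1}^N\gamma_j\max\{a_{i_j}\cdot x-b_j,\,0\},\qquad i_j\in\{1,\dots,D\}.$$
If $D\le(d-1)\lfloor\log_2N\rfloor$, then for any directions, some dataset of size $N$ is interpolated by no function of the form $\sum_ig_i(a_i\cdot x)$.

*Proof.* Let $W$ be the set of inputs. Suppose $\eta\in\mathbb R^W$ is orthogonal to every neuron with one of the given directions. Then for each $i$, the function
$$b\mapsto\sum_{x\in W}\eta_x\max\{a_i\cdot x-b,0\}$$
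vanishes. Its jumps in slope are the masses of the projection of $\eta$ onto $a_i$. Corollary 2.3 gives $\eta=0$. So the neurons span $\mathbb R^W$, and $N$ of them form a basis.

Conversely, any function $\sum_ig_i(a_i\cdot x)$ has equal sums over the two sets of Lemma 2.4 with $\ell=\lfloor\log_2N\rfloor$. It cannot equal $1$ on one set and $0$ on the other. Add arbitrary points to reach size $N$. ∎

## 7 Literature Overview

### 7.1 Finitely Many Projections in the 1950s and 2000s

Rényi (1952) and Heppes (1956) proved finite versions of the Cramér–Wold theorem for discrete measures, with a number of projections linear in the number of atoms. This order is necessary if the directions are only assumed to be pairwise independent. The two sets of alternate vertices of a regular $2n$-gon have the same projections in $n$ directions.

Matoušek et al. (2008) discovered that generic directions do far better, and theirs is the closest earlier work. They encode a counterexample as a linear system attached to an edge-colored graph, and then use algebraic independence and extremal graph theory. Lemma 2.6 follows their idea of transferring a singular system from generic to special directions. Steps 2 and 3 take the place of the graph-theoretic argument.

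### 7.2 Sorting Embeddings in the 2020s

The sufficient number of directions was $n!(d-1)+1$ in Balan et al. (2025). Dym and Gortler (2025) reduced it to $2nd+1$, and Dym et al. (2025) to $n(d-1)+1$. These works also compress the output to dimension $O(nd)$ by a further linear map, but they first compute at least order $nd$ sorted projections.

### 7.3 Related Inequalities and Techniques

Inequality (2) has the form of a lemma of Paturi, Pudlák and Zane (1999), which states that $\sum_x2^{-\deg x}\ge1$ in every nonempty induced subgraph of the hypercube. Alon, Bucić and Sauermann (2025) found a similar near-extremality of cubes for unit distances in generic norms.

The ring $M$ is a ring of generalized splines on a graph (Gilbert, Tymoczko and Viel, 2016). Bounding a sum of coranks by the degree of a determinant, as in Lemma 2.9, is also how Guruswami and Kopparty (2016) analyze subspace designs.

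In coding theory, bounding the set $\Gamma$ of §4 is called zero-error list recovery. Guo et al. (2021) treat generic Reed–Solomon codes by tree packings. Brakensiek et al. (2025) obtain polynomial list sizes from Brascamp–Lieb inequalities. For codes with scalar symbols, these results concern block lengths that are large in terms of the list size, which here corresponds to $D$ large in terms of $n$. Theorem 2.2 also covers lists that are exponentially longer than the code.

## 8 Discussion

The logarithm has a simple source. Remove one view from a configuration. Because that view is generic, the remaining constraints admit a second configuration $F$ in which it hides nothing. Multiplication by $F$ turns solutions that respect the view into solutions that violate it, at a cost of $q$ in degree. Each view must therefore impose many constraints, while Lemma 2.9 limits their total.

Two questions remain open. First, for fixed $d$, our bounds place the coefficient of $\log_2n$ between $d-1$ and $d+1$ but do not determine it. The cube is not optimal in the plane, where Matoušek et al. construct ambiguous sets of $O(1.818^D)$ points. Second, the proof is algebraic. It gives no estimate of the lower Lipschitz constant and no efficient algorithm for reconstructing a cloud.

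## 9 Conclusion

We proved an isolation inequality for generic linear views and used it to find the order of the number of projections in four problems. The table lists the results, with $\ell=\log_2(2n)$ and $L=d(d+1)/2$.

| Problem | Always fails if $D\le$ | Generically succeeds if $D\ge$ |
|---|---|---|
| §3. Sorting $n$ points in $\mathbb R^d$ | $(d-1)\lfloor\ell\rfloor$ | $(d+1)\ell$ |
| §4. $n$ atoms, projections to $\mathbb R^k$ | $(\lceil d/k\rceil-1)\lfloor\ell\rfloor$ | $(\lceil d/k\rceil+1)\ell$ |
| §5. Mixtures of $n$ Gaussians | $(L-1)\lfloor\ell\rfloor$ | $(L+1)\ell$ |
| §6. Interpolating $N$ points | $(d-1)\lfloor\log_2N\rfloor$ | $(d+1)\log_2N$ |
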